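# GLOBAL CONVERGENCE FOR MONOTONE NONLINEAR EQUATIONS ON ARBITRARY CLOSED SETS, WITH SHARP EVALUATION BOUNDS FOR LIPSCHITZ MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free projection methods for constrained monotone equations rely on convexity of the constraint set. In this paper we remove that assumption. We describe a cutting-plane method whose iterates are feasible and converge to a solution whenever the map is continuous and monotone, the constraint set is closed, and a solution exists. Suppose also that the map is $L$-Lipschitz on $\mathbb R^n$, $n\ge2$, and that a bound $D$ on the initial distance to a solution is given. Then residual $\varepsilon\le LD$ is reached within $(CLD/\varepsilon)^{(n-1)/2}$ evaluations of the map, where $C$ is an absolute constant. Apart from the value of $C$, this is optimal in the worst case over closed sets, even among randomized methods. For each individual set we also prove upper and lower bounds in terms of one geometric quantity. Only evaluations of the map are counted; the method is not matrix-free, and its other operations can be expensive.

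**Mathematics Subject Classification.** 65K05, 65H10, 90C26, 90C56, 90C60.

**Keywords.** Nonlinear equations, monotone map, nonconvex constraint, global convergence, evaluation complexity.

## 1. Introduction

Equilibrium models and inverse problems often lead to equations whose unknown must satisfy side conditions. We consider the system

$$G(h)=0,\qquad h\in\Omega, \tag{1}$$

where $G:\mathbb R^n\to\mathbb R^n$ and $\Omega\subseteq\mathbb R^n$ is closed. Conditions such as sparsity, integrality or a prescribed norm make $\Omega$ nonconvex. We write $\|\cdot\|$ for the Euclidean norm, $B(c,r)$ for a closed ball and $\omega_n$ for the volume of $B(0,1)$. The letter $C$ denotes positive absolute constants, which may change from line to line.

**Definition 1.1.** The map $G$ is monotone if $\langle G(h)-G(v),h-v\rangle\ge0$ for all $h,v\in\mathbb R^n$.

Solodov and Svaiter [15] solved monotone equations by finding a trial point whose residual defines a hyperplane between the iterate and the solutions. Abdullahi, Abubakar and Salihu [1] combined this device with a three-term conjugate gradient direction. Their main result, [1, Theorem 3.4], states that the resulting method, GMSCG, converges to a solution of (1) if one exists, $G$ is monotone and Lipschitz continuous, and $\Omega$ is closed and convex.

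Much more is known in the convex setting. Gonçalves and Menezes [8] gave a framework with approximate projections. Hamiss *et al.* [10] proved convergence of a spectral conjugate gradient method without Lipschitz continuity. For monotone inclusions, Sun *et al.* [16] obtained convergence under continuity, together with an $O(1/k)$ residual rate in the Lipschitz case. For Lipschitz variational inequalities, Anagnostides *et al.* [2] replaced monotonicity by the Minty condition and obtained complexity polynomial in $n$ and $\log(1/\varepsilon)$.

None of these results allows a nonconvex constraint set, and GMSCG can stall on a set of two points (Example 1). The closest work known to us that does allow such sets is that of Basu and Oertel [5]. They minimize convex functions by cutting through centerpoints, and they control the progress by Helly numbers.

In this paper we prove the conclusion of [1, Theorem 3.4], for a different algorithm, on every closed set $\Omega$. Continuity replaces Lipschitz continuity, and a Minty-type condition replaces monotonicity. For Lipschitz maps and $n\ge2$, we show that the optimal worst-case exponent of $1/\varepsilon$ in the number of evaluations is $(n-1)/2$, and that it is attained without a logarithmic loss. A grid search has exponent $n$. The same algorithm adapts to easier sets: its cost is at most $Cn$ times logarithmic factors times a *midpoint number* of $\Omega$. That number, at a different scale, bounds the cost of every method from below. We do not improve the known rates for convex sets.

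Several ingredients come from earlier work. The use of a trial point to obtain a strict cut is from [15] and, for cutting-plane methods, from [2]. Our potential is the universal barrier of Nesterov and Nemirovskii [13], in an integral form as in Güler [9]. Measuring the progress of cuts by a barrier follows Vaidya [17]. The exponent $(n-1)/2$ is familiar from Dudley's approximation of convex bodies [7]. Lemma 3.3 adapts the counting of Macbeath regions by volume and polar volume, due to Bárány and Larman [4] and Arya *et al.* [3], to a body that changes with each evaluation. Obstructions related to the midpoint number appear in integer programming [11, 12].

Section 2 presents the algorithm and Section 3 analyses it. Section 4 contains lower bounds and examples, Section 5 treats sparse signal recovery, and Section 6 concludes.

## 2. Preliminaries and proposed algorithm

We first fix the geometric notions and the assumptions. A starting point $h_0\in\Omega$ is given, and $P_\Omega(y)$ denotes any point of $\Omega$ nearest to $y$.

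**Definition 2.1.** For $\eta,\rho>0$, the midpoint number $m_\Omega(\eta,\rho)$ is the largest $m$ for which there are $x_1,\dots,x_m\in\Omega\cap B(h_0,\rho)$ with

$$\operatorname{dist}\Big(\Omega,\ \operatorname{conv}\Big\{\tfrac12(x_i+x_l):i<l\Big\}\Big)>\eta .$$

The value $m=1$ is always allowed. The points are more than $2\eta$ apart, so $m_\Omega$ is finite. It is nonincreasing in $\eta$ and nondecreasing in $\rho$.

**Assumption 2.2.** *The set $\Omega$ is closed, and the solution set $S$ of (1) is nonempty.*

**Assumption 2.3.** *For all $\bar h\in S$ and $y\in\mathbb R^n$, $\langle G(y),y-\bar h\rangle\ge0$.*

**Assumption 2.4.** *The map $G$ is continuous.*

Every monotone map satisfies Assumption 2.3.

Let $K$ be a convex body, that is, a compact convex set with nonempty interior. Its support function is $\sigma_K(a)=\max_{y\in K}\langle a,y\rangle$. Put $K^t=\{y:B(y,t)\subseteq K\}$. For $x\in\operatorname{int}K$ define

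$$Z_K(x)=\int_{\mathbb R^n}e^{\langle a,x\rangle-\sigma_K(a)}\,da=n!\operatorname{vol}\big((K-x)^\circ\big), \tag{2}$$

where $^\circ$ denotes the polar body. The function $\log Z_K$ is convex by Hölder's inequality, and $Z_K(x)$ does not decrease when $K$ shrinks. A change of variables shows that, for $\lambda>0$,

$$\sigma_{K-x}\ge\lambda\,\sigma_{K-y}\quad\Longrightarrow\quad Z_K(x)\le\lambda^{-n}Z_K(y). \tag{3}$$

For $K=B(c,t)$, the minimum of $Z_K$ is attained at $c$ and equals $n!\,\omega_nt^{-n}$.

The inner procedure examines a ball $B(c,r)$ with a trial step $s\in(0,r]$ and a tolerance $\tau>0$. It uses the parameters

$$\kappa=\frac1{500},\qquad J=\Big\lceil 500\,n\log\frac{4r}s\Big\rceil,\qquad \delta=\frac s4,\qquad \eta=\frac{\delta}{2(J+1)},$$

$$\theta_j=j\kappa,\qquad \delta_j=\delta+2(j+1)\eta .$$

Thus $\delta_{-1}=\delta$ and $\delta_J=2\delta$. For convex bodies $K\subseteq K_0:=B(c,2r)$, put

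$$\varphi_K(x)=\log\frac{Z_K(x)}{Z_{K_0}(c)}\ge0,\qquad Q(K,\theta,t)=\{x\in K^t:\varphi_K(x)\le\theta\}.$$

For $t>0$, the set $Q(K,\theta,t)$ is compact and convex.

---

**Procedure** $\mathrm{Search}(c,r,s,\tau)$. Set $K:=K_0$ and $j:=0$.

**Step 1.** Do one of the following.

- Establish that $\Omega\cap Q(K,\theta_j,\delta_j)=\emptyset$. Then return EMPTY if $j=J$; otherwise increase $j$ by one and repeat Step 1.
- Select $x\in\Omega\cap Q(K,\theta_{j+1},\delta_j-\eta)$ and go to Step 2.

**Step 2.** If $\|G(x)\|\le\tau$, return $x$.

**Step 3.** Put $z=x-sG(x)/\|G(x)\|$. Return REDUCE unless

$$\langle G(z),x-z\rangle>\tfrac s2\|G(z)\|. \tag{4}$$

**Step 4.** Replace $K$ by $K\cap\{y:\langle G(z),y-x\rangle\le0\}$ and go to Step 1.

---

The work done at a fixed value of $j$ is called *phase $j$*, and $K_j$ denotes the body at its start. Each cut passes through an interior point, so $K$ remains a convex body.

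The main algorithm keeps a stack of balls, whose purpose is to make the whole sequence converge.

---

**Algorithm 1:** A barrier cutting-plane method for closed constraint sets.

**Input.** Choose $h_0\in\Omega$ and $r_0>0$. Stop if $G(h_0)=0$. Otherwise start the stack with the entry $(h_0,r_0)$, put $\tau_i=2^{-i}\|G(h_0)\|$ for $i\ge0$, and set $k:=1$.

**Step 1.** Let $(c,r)$ be the top entry, and set $s:=r$.

**Step 2.** Call $\mathrm{Search}(c,r,s,\tau_k)$. If it returns REDUCE, halve $s$ and repeat Step 2.

**Step 3.** If it returns EMPTY, remove the top entry, or double its radius if it is the only entry, and go to Step 1.

**Step 4.** Otherwise let $h_k$ be the returned point. Push $(h_k,r/2)$ onto the stack, increase $k$ by one and go to Step 1.

---

**Remark 2.5.** For $t\ge\delta$,

$$Q(K,\theta,t)+B(0,\eta)\subseteq Q(K,\theta+\kappa,t-\eta). \tag{5}$$

Indeed, let $x\in K^t$ and $\|y-x\|\le\eta$. Then $y\in K^{t-\eta}$. Since $\sigma_{K-x}(a)\ge\delta\|a\|$, we have $\sigma_{K-y}\ge(1-\eta/\delta)\sigma_{K-x}$. By (3),

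$$\varphi_K(y)-\varphi_K(x)\le-n\log(1-\eta/\delta)\le n/(J+1)\le\kappa.$$

Consequently, Step 1 of Search needs access to $\Omega$ only through finitely many projections. Apply $P_\Omega$ to an $\eta/2$-net of $Q(K,\theta_j,\delta_j)$. If this set contains some $y\in\Omega$, one of the projections is within $\eta$ of $y$, and by (5) it can be selected. If no projection can be selected, the first alternative holds. This uses no evaluation of $G$, although the net may be exponentially large. The results below hold for any implementation of Step 1.

## 3. Convergence result

Five lemmas precede the main theorem. Assumptions 2.2–2.4 hold throughout this section.

**Lemma 3.1.** *In a call of Search:*

(i) *the test (4) holds whenever $\|G(z)-G(x)\|\le\tau/2$;*

(ii) *if $B(c,r)$ contains a solution, the call does not return EMPTY.*

*Proof.* (i) Since $\|G(x)\|>\tau$, the vector $G(z)$ is nonzero and makes an angle of at most $\pi/6$ with $G(x)$. This gives (4).

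(ii) Let $\bar h\in S\cap B(c,r)$. The ball $B(\bar h,2\delta)$ lies in $K_0$. For $y$ in this ball, Assumption 2.3 and (4) give, at every cut,

$$\langle G(z),y-x\rangle\le\tfrac s2\|G(z)\|+\langle G(z),\bar h-z\rangle-\langle G(z),x-z\rangle<0.$$

So the ball stays in $K$, and $\varphi_K(\bar h)\le n\log(4r/s)\le\theta_J$. Hence $\bar h\in Q(K,\theta_J,\delta_J)$ throughout the call. □

At the start of phase $j$,

$$\Omega\cap Q(K_j,\theta_{j-1},\delta_{j-1})=\emptyset. \tag{6}$$

For $j=0$ this holds because $\theta_{-1}<0$. For $j\ge1$ it is the condition that ended the previous phase. Therefore a point $x$ selected in phase $j$, when the current body is $K$, satisfies

$$B(x,\delta_{j-1}+\eta)\subseteq K\subseteq K_j,\qquad \theta_{j-1}<\varphi_{K_j}(x)\le\varphi_K(x)\le\theta_{j+1}. \tag{7}$$

We count such points in two ways. The first count rests on an integral inequality.

**Lemma 3.2.** *Let $K$ be a convex body and $w_K=Z_K/(n!\,\omega_n)$. For every $t>0$,*

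$$\int_{K^t}w_K(y)^2\,dy\le\omega_n(32/t)^n .$$

*Proof.* For $y\in\operatorname{int}K$, consider the probability density

$$p_y(a)=e^{-\sigma_{K-y}(a)}/Z_K(y). \tag{8}$$

The gradient of $\log Z_K$ at $y$ is the mean of $p_y$. The Hessian is its covariance matrix $\Sigma_y$, which is positive definite. In particular, the gradient map is injective.

Since $p_y\le1/Z_K(y)$, the entropy of $p_y$ is at least $\log Z_K(y)$. A Gaussian maximizes entropy for a given covariance, so the entropy is at most $\frac12\log((2\pi e)^n\det\Sigma_y)$. Thus

$$Z_K(y)^2\le(2\pi e)^n\det\Sigma_y .$$

Differentiating $\int e^{-\lambda\sigma_{K-y}}=\lambda^{-n}Z_K(y)$ at $\lambda=1$ gives $\int\sigma_{K-y}\,p_y=n$. For $y\in K^t$ we have $\sigma_{K-y}(a)\ge t\|a\|$, so the mean of $p_y$ has norm at most $n/t$. Changing variables by the gradient map, we obtain

$$\int_{K^t}Z_K(y)^2\,dy\le(2\pi e)^n\,\omega_n(n/t)^n .$$

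Finally, $n!\ge(n/e)^n$ and $\omega_n\ge(2/\sqrt n)^n$ give $(n!\,\omega_n)^2\ge(4n/e^2)^n$. The claim follows from $\pi e^3/2<32$. □

**Lemma 3.3.** *Every call of Search terminates. If $n\ge2$, it uses at most $(Cr/s)^{(n-1)/2}$ evaluations of $G$.*

*Proof.* We use two classical inequalities. By Rogers and Shephard [14], $\operatorname{vol}(A-A)\le4^n\operatorname{vol}(A)$ for every convex body $A$. By Bourgain and Milman [6], $\operatorname{vol}(M)\operatorname{vol}(M^\circ)\ge C^{-n}\omega_n^2$ for every convex body $M=-M$.

Translate and rescale so that $K_0$ is the unit ball. Then $\delta$ becomes $s/(8r)$, and $e^{\varphi_K}=w_K$. Fix a phase $j$ and put $T=e^{\theta_{j-1}}$.

Consider a cut of this phase through $x$, with normal $u$, and let $K$ be the body just before it. Define

$$M=(K-x)\cap(x-K),\qquad E=\{y\in x+\tfrac12M:\langle u,y-x\rangle>0\}.$$

The set $E$ lies in $K$ and is removed by the cut. Hence the sets $E$ of different cuts are disjoint.

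With $A=(K-x)^\circ$ we have $M^\circ=\operatorname{conv}(A\cup-A)\subseteq A-A$. By (2) and (7), $\operatorname{vol}(A)\le\omega_ne^{2\kappa}T$. The two classical inequalities now yield

$$\operatorname{vol}(E)=2^{-n-1}\operatorname{vol}(M)\ge\omega_nC^{-n}/T. \tag{9}$$

Let $y\in E$. It is the midpoint of $x$ and the point $2y-x\in K$, so $y\in K_j^{\delta/2}$. Moreover, $x$ is the midpoint of $y$ and the point $2x-y\in K_j$, so $K_j-x\supseteq\frac12(K_j-y)$. By (3) and (7), $T<w_{K_j}(x)\le2^nw_{K_j}(y)$. Thus all the sets $E$ of this phase lie in

$$U=\{y\in K_j^{\delta/2}:w_{K_j}(y)\ge2^{-n}T\}.$$

Lemma 3.2 with $t=\delta/2$ gives

$$\operatorname{vol}(U)\le\omega_nC^n\delta^{-n}T^{-2}.$$

For a second estimate, note that every convex subset of the unit ball has surface area at most $n\omega_n$. The coarea formula therefore gives $\operatorname{vol}(K_j\setminus K_j^t)\le n\omega_nt$. Applying Lemma 3.2 to $U\cap K_j^t$ with $t=T^{-2/(n+1)}$, we get

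$$\operatorname{vol}(U)\le\omega_n\big(nt+C^nt^{-n}T^{-2}\big)\le\omega_nC^nT^{-2/(n+1)} .$$

By (9), the number of cuts in phase $j$ is at most

$$C^n\min\big\{T^{(n-1)/(n+1)},\ \delta^{-n}T^{-1}\big\}. \tag{10}$$

This proves termination.

The two terms in the minimum agree at $T=\delta^{-(n+1)/2}$, where they equal $\delta^{-(n-1)/2}$. From one phase to the next, $T$ is multiplied by $e^\kappa$. For $n\ge2$, the bounds (10) thus decay geometrically on both sides of this value, with ratio at most $e^{-\kappa/3}$. Their sum is at most $C^n\delta^{-(n-1)/2}$.

Each selected point costs at most two evaluations, and each one except possibly the last produces a cut. Since $n\le2(n-1)$, the factor $C^n$ can be absorbed into the base. □

The second count uses the following fact. If a cut through $x$ hardly changes the barrier at $y$, then the barrier has a definite convexity gap between $x$ and $y$. The size of the gap is independent of the dimension.

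**Lemma 3.4.** *Let $K$ be a convex body, $x\in\operatorname{int}K$ and $\|u\|=1$. Let $K'\subseteq K\cap\{v:\langle u,v-x\rangle\le0\}$ be a convex body. If $y\in\operatorname{int}K'$ and $Z_{K'}(y)\le1.1\,Z_K(y)$, then*

$$Z_K\big(\tfrac12(x+y)\big)\le e^{-3\kappa}\sqrt{Z_K(x)Z_K(y)}.$$

*Proof.* Let $p_x,p_y$ be the densities (8) for $K$. Put

$$q=p_y/p_x,\qquad A=\{a:\tfrac12\le q(a)\le2\},\qquad f(a)=e^{-\sigma_{K'-x}(a)}.$$

The function $q$ is a constant multiple of $e^{\langle a,y-x\rangle}$. Hence $fq$ is a constant multiple of $e^{-\sigma_{K'-y}}$.

Consider a line $t\mapsto a+tu$. Along it, $f$ is nondecreasing, because $\langle u,v-x\rangle\le0$ for $v\in K'$. Along the same line, $q$ is a positive multiple of $e^{-\lambda t}$, where $\lambda=\langle u,x-y\rangle>0$. The integrals of $q$ over the parts of the line where $\frac12\le q\le2$ and where $q<\frac12$ are $3/(2\lambda)$ and $1/(2\lambda)$, respectively.

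Every value of $f$ on the second part is at least every value on the first. So the first part carries at most three quarters of the integral of $fq$ along the line. By Fubini's theorem and $K'\subseteq K$,

$$Z_K(y)\int_Ap_y\le\int_Ae^{-\sigma_{K'-y}}\le\tfrac34Z_{K'}(y)\le0.825\,Z_K(y).$$

Outside $A$ we have $|1-q^{-1/2}|\ge1-2^{-1/2}$. Consequently,

$$2-2\int\sqrt{p_xp_y}=\int(1-q^{-1/2})^2p_y\ge0.175\,(1-2^{-1/2})^2>6\kappa .$$

By (2), $\int\sqrt{p_xp_y}=Z_K(\frac12(x+y))/\sqrt{Z_K(x)Z_K(y)}$. This ratio is therefore at most $1-3\kappa\le e^{-3\kappa}$. □

**Lemma 3.5.** *If $B(c,2r)\subseteq B(h_0,\rho)$, a call of Search uses at most $2(J+1)\,m_\Omega(\eta,\rho)$ evaluations of $G$.*

*Proof.* Let $x_1,\dots,x_m$ be the points selected in phase $j$, in order. Take $i<l$, and let $K'$ be the current body when $x_l$ is selected. It lies in the half-space of the cut through $x_i$. By (7),

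$$Z_{K'}(x_l)\le e^{2\kappa}Z_{K_j}(x_l)\le1.1\,Z_{K_j}(x_l).$$

Lemma 3.4 and (7) show that

$$\tfrac12(x_i+x_l)\in Q(K_j,\theta_{j-2},\delta_{j-1}+\eta).$$

This set is compact and convex, so it contains the convex hull of all the midpoints. By (5) and (6), its closed $\eta$-neighbourhood misses $\Omega$. Hence $m\le m_\Omega(\eta,\rho)$. There are at most $J+1$ phases, and each selected point costs at most two evaluations. □

**Theorem 3.6.** *Let Assumptions 2.2–2.4 hold, let $G(h_0)\ne0$, and put $R=\max\{r_0,\,2\operatorname{dist}(h_0,S)\}$.*

(a) *Algorithm 1 is well defined and evaluates $G$ only in $B(h_0,4R)$. Its iterates satisfy $h_k\in\Omega$ and $\|G(h_k)\|\le2^{-k}\|G(h_0)\|$, and $\{h_k\}$ converges to a solution of (1).*

(b) *Suppose also that $G$ is $L$-Lipschitz on $B(h_0,4R)$, where $L\ge\|G(h_0)\|/r_0$. For $0<\varepsilon<\|G(h_0)\|$, let $N(\varepsilon)$ be the number of evaluations up to the end of the first iteration with $\tau_k\le\varepsilon$. Put $\ell=\log(2LR/\varepsilon)$. Then*

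$$N(\varepsilon)\le\Big(\frac{CLR}{\varepsilon}\Big)^{(n-1)/2}\qquad(n\ge2), \tag{11}$$

$$N(\varepsilon)\le Cn\,\ell^3\,m_\Omega\Big(\frac{\varepsilon}{CnL\ell},\,4R\Big)\qquad(n\ge1). \tag{12}$$

The condition $L\ge\|G(h_0)\|/r_0$ can always be met by enlarging $L$. It is automatic if $r_0\ge\operatorname{dist}(h_0,S)$. The algorithm does not use $L$.

*Proof.* (a) By Lemma 3.1(ii), the bottom radius is doubled only when it is smaller than $\operatorname{dist}(h_0,S)$. It therefore changes finitely often and never exceeds $R$.

Write the stack, from the bottom, as $(c_0,\rho_0),(c_1,\rho_1),\dots$. Then $\rho_{i+1}=\rho_i/2$ and $\|c_{i+1}-c_i\|\le2\rho_i$. A call at position $l$ evaluates $G$ within $3\rho_l$ of $c_l$, and $\|c_l-c_i\|\le4\rho_i-4\rho_l$ for $l\ge i$. Hence

$$\text{while }(c_i,\rho_i)\text{ is on the stack, all evaluation points lie in }B(c_i,4\rho_i). \tag{13}$$

In particular, they all lie in $B(h_0,4R)$, where $G$ is uniformly continuous. By Lemma 3.1(i), $s$ is halved only finitely often after each visit to Step 1. Each call terminates by Lemma 3.3, and the stack is finite. So every iteration ends with a point $h_k\in\Omega$ satisfying $\|G(h_k)\|\le\tau_k$. Boundedness, continuity and closedness of $\Omega$ imply

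$$\operatorname{dist}(h_k,S)\to0. \tag{14}$$

We claim that every position of the stack is eventually occupied by an entry that never changes again. This holds for position $0$. Suppose that positions $0,\dots,i$ are permanent from iteration $k_0$ on. By (14), we may enlarge $k_0$ so that $\operatorname{dist}(h_k,S)\le\rho_i/2$ for all $k\ge k_0$.

Position $i+1$ is occupied at the end of iteration $k_0$. If its entry is removed in a later iteration $k$, that iteration ends by placing $(h_k,\rho_i/2)$ there, since position $i$ is permanent. This ball contains a solution, so by Lemma 3.1(ii) it is never removed. The claim follows by induction.

By (13), for every $i$ some tail of $\{h_k\}$ has diameter at most $8\cdot2^{-i}R$. The sequence is therefore Cauchy. By (14), its limit belongs to the closed set $S$.

(b) In iteration $k$, every radius satisfies $2^{-k}r_0\le r\le R$, and so $r\ge\tau_k/L$. By Lemma 3.1(i), $s$ is halved only if $s>\tau_k/(2L)$. Thus every call in this iteration has

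$$\frac{\tau_k}{4L}\le s\le r\le R. \tag{15}$$

Within one iteration, the radius doubles from one visit of Step 1 to the next. For each radius, the values of $s$ form a geometric sequence. Let $n\ge2$. Summing the bound of Lemma 3.3 first over $s$ and then over $r$ shows that iteration $k$ costs at most $(CLR/\tau_k)^{(n-1)/2}$ evaluations. The last iteration counted has $\tau_k>\varepsilon/2$, so a third geometric sum gives (11). All three sums have ratio at most $2^{-1/2}$.

For (12), note that $\|G(h_0)\|/\varepsilon$ and $R/r_0$ are both at most $LR/\varepsilon$. So there are at most $C\ell$ iterations and at most $C\ell$ doublings. Every removal undoes a push, and hence Step 1 is visited at most $C\ell$ times. By (15), each visit leads to at most $C\ell$ calls, and each call has

$$J+1\le Cn\ell,\qquad \eta=\frac{s}{8(J+1)}\ge\frac{\varepsilon}{CnL\ell}.$$

Each ball $B(c,2r)$ lies in $B(h_0,4R)$. Lemma 3.5 now gives (12). □

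**Remark 3.7.** Suppose that a global Lipschitz constant $L$ and a bound $D\ge\operatorname{dist}(h_0,S)$ are known, and let $0<\varepsilon\le LD$. By Lemma 3.1, the single call $\mathrm{Search}(h_0,D,\varepsilon/(2L),\varepsilon)$ returns a feasible point with residual at most $\varepsilon$. By Lemma 3.5, with $\ell=\log(2LD/\varepsilon)$, its cost is at most

$$Cn\,\ell\;m_\Omega\Big(\frac{\varepsilon}{CnL\ell},\,2D\Big). \tag{16}$$

## 4. Lower bounds and examples

We assess Algorithm 1 by comparing it with all methods that access $G$ through evaluations. No numerical experiments are reported.

Consider randomized methods that know $\Omega$, $h_0$, $L$ and $\rho$, and may evaluate $G$ anywhere in $\mathbb R^n$. Let $N^*_\Omega(\varepsilon,L,\rho)$ be the least evaluation budget with which such a method returns, with probability at least $1/2$, a point $h\in\Omega$ with $\|G(h)\|\le\varepsilon$. This is required for every monotone $L$-Lipschitz map with a zero in $\Omega\cap B(h_0,\rho)$.

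**Theorem 4.1.** *For every closed set $\Omega$ containing $h_0$,*

$$N^*_\Omega(\varepsilon,L,\rho)\ge\tfrac12\,m_\Omega(\varepsilon/L,\rho)-1. \tag{17}$$

*If $n\ge2$ and $\Omega$ is a sphere of diameter $D$ through $h_0$, then*

$$N^*_\Omega(\varepsilon,L,D)\ge\frac12\Big(\frac{LD}{18\,\varepsilon}\Big)^{(n-1)/2}-1. \tag{18}$$

*Proof.* We may assume $m=m_\Omega(\varepsilon/L,\rho)\ge2$. Take $x_1,\dots,x_m$ as in Definition 2.1, and let $V_0$ be the convex hull of their pairwise midpoints. Put

$$V_i=\operatorname{conv}(V_0\cup\{x_i\})\quad(1\le i\le m),\qquad G^{(i)}=L(I-P_{V_i})\quad(0\le i\le m).$$

These maps are monotone and $L$-Lipschitz. We have $G^{(i)}(x_i)=0$ for $i\ge1$, whereas $\|G^{(0)}\|>\varepsilon$ on $\Omega$.

Fix $y$ and let $p=P_{V_0}(y)$. If $\langle y-p,x_i-p\rangle\le0$, then $P_{V_i}(y)=p$. The opposite strict inequality cannot hold for two indices, because the corresponding midpoint lies in $V_0$. Hence $G^{(i)}(y)\ne G^{(0)}(y)$ for at most one $i$.

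Fix the random choices of a method with budget $N$, and run it on $G^{(0)}$. Its evaluation points and its output distinguish $G^{(0)}$ from at most $N+1$ of the other maps. On each remaining map the run is identical and fails. Averaging over the random choices shows that, for some $i\ge1$, the success probability on $G^{(i)}$ is at most $(N+1)/m$. This proves (17).

For the sphere, put $a=D/2$, $\eta=\varepsilon/L$ and $b=3\sqrt{\eta/a}$. Choose a maximal subset with pairwise distances at least $ab$. The balls of radius $ab$ about its points cover the sphere. By monotonicity of the surface area of convex bodies, each covers a fraction at most $b^{n-1}$. The subset therefore has at least $b^{-(n-1)}$ points.

Every pairwise midpoint is within $a\sqrt{1-b^2/4}\le a-9\eta/8$ of the centre. Thus $m_\Omega(\eta,D)\ge(D/(18\eta))^{(n-1)/2}$, and (17) gives (18). □

If $r_0=D\ge\operatorname{dist}(h_0,S)$, then $R\le2D$. So (11) and (18) match apart from the constant in the base. For an individual set $\Omega$, (12) and (17) give, in the setting of Theorem 3.6(b),

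$$N(\varepsilon)\le Cn\ell^3\Big(1+N^*_\Omega\Big(\frac{\varepsilon}{Cn\ell},\,L,\,4R\Big)\Big).$$

**Example 1** (failure of GMSCG). Let $h_0\ne0$, $\Omega=\{0,h_0\}$ and $G(h)=h/8$. All vectors generated by GMSCG are collinear, so the correction term in its direction vanishes. For any step length $\alpha\in(0,1]$ and relaxation factor $\gamma\in(0,2)$, the next iterate is

$$P_\Omega\big((1-\gamma\alpha/8)h_0\big)=h_0.$$

The method never moves, although $0$ solves (1).

In the next three examples, $G$ is as in Theorem 3.6(b) or Remark 3.7.

**Example 2** (unions of convex sets). If $\Omega$ is a union of $p$ closed convex sets, then $m_\Omega\le p$, because two points of the same piece have their midpoint in $\Omega$. For convex $\Omega$, the bound (16) becomes $Cn\log(2LD/\varepsilon)$.

**Example 3** (mixed-integer constraints). Let $\Omega$ be the intersection of a closed convex set with $\mathbb Z^q\times\mathbb R^{n-q}$. Two points whose integer coordinates agree modulo $2$ have their midpoint in $\Omega$. Hence $m_\Omega\le2^q$, and (16) is at most $C2^qn\log(2LD/\varepsilon)$. The Helly number that governs the general centerpoint guarantee in [5] is $2^q(n-q+1)$.

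**Example 4** (manifolds). Let $\Omega$ be a compact $C^2$ submanifold of dimension $d$ without boundary. For some $c_\Omega>0$ and all $x,y\in\Omega$,

$$\operatorname{dist}\big(\tfrac12(x+y),\Omega\big)\le c_\Omega\|x-y\|^2 .$$

The points in Definition 2.1 are then more than $\sqrt{\eta/c_\Omega}$ apart, so $m_\Omega(\eta,\rho)=O(\eta^{-d/2})$. For a fixed problem, Algorithm 1 needs $O(\varepsilon^{-d/2})$ evaluations up to logarithmic factors.

## 5. Application on signal recovery problems in compressive sensing

In [1], sparsity is promoted by an $\ell_1$ penalty. Theorem 3.6 allows it to be imposed exactly. Let $1\le p<n$, and let $\Omega$ consist of the vectors with at most $p$ nonzero entries. Suppose that $h_a\in\Omega$ is observed through $v=\psi(Ah_a)$. Here $A$ is a matrix and $\psi$ is a nondecreasing $1$-Lipschitz function applied to each coordinate, for instance a saturation. Put

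$$G(h)=A^T\big(\psi(Ah)-v\big).$$

This map is monotone and $\|A\|^2$-Lipschitz, and $G(h_a)=0$.

Start Algorithm 1 at $h_0=0$ with $r_0\ge\|h_a\|$, and suppose $G(0)\neq0$. The iterates are $p$-sparse and converge to a zero $\bar h\in\Omega$. In the identity

$$0=\langle G(\bar h),\bar h-h_a\rangle=\sum_i\big(\psi((A\bar h)_i)-\psi((Ah_a)_i)\big)\big((A\bar h)_i-(Ah_a)_i\big),$$

all terms are nonnegative and so all vanish. Thus $\psi(A\bar h)=v$, with no condition on $A$. If $\psi$ is strictly increasing and every set of at most $2p$ columns of $A$ is linearly independent, then $\bar h=h_a$.

By (12) and Example 2, residual $\varepsilon<\|G(0)\|$ costs at most $Cn\binom np\ell^3$ evaluations. For general monotone maps on this set and small $\varepsilon$, the binomial factor cannot be avoided.

To see this, take the points $\rho p^{-1/2}\mathbf 1_I$, where $\mathbf 1_I$ is the indicator vector of a set of $p$ indices. Every vector in their convex hull has entries in $[0,\rho p^{-1/2}]$ with sum $\rho\sqrt p$. So the only $p$-sparse vectors in the hull are the points themselves. They have norm $\rho$, while the hull of their pairwise midpoints lies in the open ball of radius $\rho$. Hence $m_\Omega(\eta,\rho)=\binom np$ for all sufficiently small $\eta$, and (17) applies.

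## 6. Conclusions

Convexity of the constraint set is not needed for a derivative-free method to converge to a solution of a solvable continuous monotone system. For Lipschitz maps in dimension $n\ge2$, the worst-case number of evaluations over closed sets grows like $\varepsilon^{-(n-1)/2}$, and Algorithm 1 attains this order. On each particular set, its cost is controlled by the midpoint number, which also gives a lower bound for every method. These results concern evaluations of $G$ in exact arithmetic. Efficient implementations of the selection step for structured sets remain to be studied.

## References

[1] M. Abdullahi, A.B. Abubakar and S.B. Salihu, Global convergence via modified self-adaptive approach for solving constrained monotone nonlinear equations with application to signal recovery problems. *RAIRO-Oper. Res.* **57** (2023) 2561–2584.

[2] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition. Preprint arXiv:2504.03432 (2025).

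[3] R. Arya, S. Arya, G.D. da Fonseca and D.M. Mount, Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms* **18** (2022).

[4] I. Bárány and D.G. Larman, Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** (1988) 274–291.

[5] A. Basu and T. Oertel, Centerpoints: a link between optimization and convex geometry. *SIAM J. Optim.* **27** (2017) 866–889.

[6] J. Bourgain and V.D. Milman, New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.* **88** (1987) 319–340.

[7] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** (1974) 227–236.

[8] M.L.N. Gonçalves and T.C. Menezes, A framework for convex-constrained monotone nonlinear equations and its special cases. Preprint, Optimization Online (2021).

[9] O. Güler, Barrier functions in interior point methods. *Math. Oper. Res.* **21** (1996) 860–885.

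[10] K. Hamiss, M. Alshahrani and M.N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. Preprint arXiv:2605.15570 (2026).

[11] V. Kaibel and S. Weltge, Lower bounds on the sizes of integer programs without additional variables. *Math. Program.* **154** (2015) 407–425.

[12] M. Lubin, J.P. Vielma and I. Zadik, Mixed-integer convex representability. *Math. Oper. Res.* **47** (2022) 720–749.

[13] Y. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994).

[14] C.A. Rogers and G.C. Shephard, The difference body of a convex body. *Arch. Math.* **8** (1957) 220–233.

[15] M.V. Solodov and B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods. Springer (1998) 355–369.

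[16] D. Sun, L. Zhang and W. Zhao, Convergence analysis of the restarted moving-anchored extra-gradient method in the absence of local Lipschitz continuity. Preprint arXiv:2607.07585 (2026).

[17] P.M. Vaidya, A new algorithm for minimizing convex functions over convex sets. *Math. Program.* **73** (1996) 291–341.
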